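# Execution-Time Certificate for Every Convex Program: Two Analog Passes Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analog computer solves an optimization problem by running an ordinary differential equation (ODE), whose settling time certifies the execution time. Wu, Adegbege, Song, and Braatz proposed an ODE with a prescribed settling time $T_p$ for convex nonlinear programs (NLPs). Their ODE solves the Karush–Kuhn–Tucker (KKT) conditions, so it can return a minimizer only when a Lagrange multiplier exists. This article constructs an ODE that solves *every* smooth convex NLP at time $T_p$, with no constraint qualification, strong duality, or error bound. It decides whether the NLP is infeasible, unbounded, bounded without a minimizer, or solvable. It returns the exact optimal value and, whenever a minimizer exists, the minimizer of least norm. The ODE uses only first derivatives, and its coefficients do not depend on the problem data. It runs in two passes, with a single scalar carried from the first to the second. We also prove that no one-pass solver depending continuously on the data can always return a minimizer, even with two variables and one constraint.

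## I. Introduction

Real-time applications need to know in advance when an optimization solver will finish. Analog computers offer one route to such a guarantee, because they integrate an ODE in physical time. The guarantee is useful only if the state at the deadline gives the right answer, including on degenerate instances that the designer did not anticipate.

Wu, Adegbege, Song, and Braatz [1] address this question for convex NLPs with twice continuously differentiable data. They apply a Newton-based fixed-time ODE to the homogeneous model of Andersen and Ye [2]. Their main theorem [1, Thm. 1] reads two scalars $\tau,\kappa$ at time $T_p$. It reports infeasibility if $\tau<\kappa$, and otherwise returns $x/\tau$.

A terminal state with $\tau>0$ yields a KKT pair. Hence $\tau=0$ on every NLP without a KKT pair, and the rule then either reports infeasibility or divides by zero. This happens on solvable problems such as $\min\{x:(x-1)^2\le0,\ x\ge0\}$, on unbounded problems, and on problems with an unattained optimal value or a duality gap. The certificate of [1] therefore needs a regularity assumption. This article removes that assumption.

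**Contributions.**

1. We give an ODE that, at the prescribed time $T_p$, returns the status, the optimal value, and the least-norm minimizer (if a minimizer exists) of every convex NLP with locally Lipschitz gradients (Thm. 1). It also returns a KKT pair or a linear infeasibility certificate whenever one exists.
2. The ODE needs no Hessian and no linear solve. In [1], a data-independent settling time is obtained only with the Newton-based scheme.
3. We prove that its two passes cannot be reduced to one (Thm. 2). In particular, neither a new readout nor a time rescaling can make the ODE of [1] solve every convex NLP.

**Related work and method.** Fixed-time gradient and Newton flows were developed in [3]. Work since [1] treats the Lasso [4], equality constraints by sliding modes [5], generalized monotone inclusions [6], and the rescaling of asymptotically stable dynamics into fixed-time stable dynamics [7]. For constrained problems, these methods aim at a KKT point or a zero of an operator, which must exist.

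In numerical optimization, interior-point methods [8] and splitting methods [9] identify the status of some ill-posed problems. Pathological conic programs can be solved completely by facial reduction [10], [11], with a number of exact solver calls that can grow with the dimension. We know of no earlier fixed-time ODE that covers all smooth convex NLPs.

Our building blocks are classical: quadratic penalties, Tikhonov regularization [12], projection dynamics [13], and gains that grow near a deadline [14]. The difficulty is that the regularization must vanish slowly relative to the growth of the penalty, at a rate that depends on the problem. Convergence results for penalized dynamics usually assume a condition linking the two, as in [15]. Here the first pass *measures* what is needed. It sweeps the regularization weight up and down and accumulates the constraint violation in one scalar. The second pass repeats the sweep and subtracts, so the remainder of that scalar bounds the current penalty error.

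The idea that the limit of one monotone sum reveals how fast all its terms converge is borrowed from Chaitin's halting probability [16]. Counting the limits that a problem requires is the viewpoint of [17], and ODEs that compute iterated limits appear in computability theory [18].

## II. Preliminaries: Convex NLP and fixed-time clock

As in [1], consider

$$
f^*=\inf\{f(x):x\in\mathcal C\},\qquad \mathcal C=\{x\in\mathbb R^n: g(x)\le0,\ x\ge0\},\tag{1}
$$

where $g=(g_1,\dots,g_m)$ has Jacobian $\nabla g\in\mathbb R^{m\times n}$. The norm is Euclidean, and $[\cdot]_+$ is the componentwise positive part.

**Assumption 1.** The functions $f,g_1,\dots,g_m$ are convex and differentiable on $\mathbb R^n_+$, with locally Lipschitz gradients.

This is the only assumption on the NLP. It holds for all problems considered in [1].

**Definition 1.** NLP (1) is *infeasible* if $\mathcal C=\emptyset$, *unbounded* if $f^*=-\infty$, *unattained* if $f^*$ is finite but there is no minimizer, and *solvable* otherwise. In the solvable case, $x^*$ denotes the unique minimizer of least norm.

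A *KKT pair* is a vector $z=(x,y)\ge0$ with $\phi(z)\ge0$ and $z^\top\phi(z)=0$, where

$$
\phi(x,y)=\big(\nabla f(x)+\nabla g(x)^\top y,\ -g(x)\big).
$$

By convexity, $\phi$ is monotone on $\mathbb R^{n+m}_+$.

Our clock follows the same law as the residual norm in [1].

**Lemma 1.** Let $k=\frac{\pi}{2T_p}$. The solution of $\dot\theta=-k(1+\theta^2)$, $\theta(0)=1$, reaches zero at $t=T_p/2$. On $[0,T_p/2)$, the *fast time* $s=1/\theta$ increases from $1$ to $\infty$ and satisfies

$$
\dot s=\gamma(\theta)\triangleq k(1+\theta^{-2}).
$$

*Proof.* The solution is $\theta(t)=\tan(\pi/4-kt)$, and $\dot s=-\dot\theta/\theta^2$. ∎

Below, a prime on a function of $s$ denotes $d/ds$. The letter $c$ denotes finite constants that depend only on the NLP and the initial point, and may change from line to line. They appear only in the analysis.

## III. Preliminaries: Regularized penalty problem to ODE

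### A. Regularized penalty problem

For $\lambda,\delta>0$, define

$$
r(x)=[g(x)]_+,\quad P(x)=\tfrac12\|r(x)\|^2,\quad W_{\lambda,\delta}(x)=\lambda P(x)+\tfrac\delta2\|x\|^2,\quad F_{\lambda,\delta}=f+W_{\lambda,\delta}.
$$

The function $P$ is convex, and $\nabla P=\nabla g^\top r$ is locally Lipschitz. Let $x_{\lambda,\delta}$ be the unique minimizer of $F_{\lambda,\delta}$ on $\mathbb R^n_+$. Write

$$
v(\lambda,\delta)=F_{\lambda,\delta}(x_{\lambda,\delta}),\qquad p(\lambda,\delta)=P(x_{\lambda,\delta}).
$$

Let $v(\infty,\delta)=\inf_{\mathcal C}(f+\frac\delta2\|\cdot\|^2)$, with minimizer $x_{\infty,\delta}$ if $\mathcal C\ne\emptyset$. The *penalty error* is

$$
\Delta(\lambda,\delta)=v(\infty,\delta)-v(\lambda,\delta)\ge0 .
$$

It equals $+\infty$ exactly when $\mathcal C=\emptyset$.

**Lemma 2.** Let $\lambda\ge1$ and $0<\delta\le2$.

i) For all $x\ge0$,

$$
\tfrac\lambda2\|r(x)-r(x_{\lambda,\delta})\|^2+\tfrac\delta2\|x-x_{\lambda,\delta}\|^2\le F_{\lambda,\delta}(x)-v(\lambda,\delta).\tag{2}
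$$

ii) $W_{\lambda,\delta}(x_{\lambda,\delta})\le c(\lambda+1/\delta)$. If $\mathcal C\neq\emptyset$, then $W_{\lambda,\delta}(x_{\lambda,\delta})\le c/\delta$ and $\Delta(\lambda,\delta)\le c/\delta$.

iii) The function $v$ is continuously differentiable, with $\partial_\lambda v=p$ and $\partial_\delta v=\frac12\|x_{\lambda,\delta}\|^2$. The function $p(\cdot,\delta)$ is nonincreasing, and

$$
\Delta(\lambda,\delta)=\int_\lambda^\infty p(u,\delta)\,du .\tag{3}
$$

iv) If $\mathcal C\ne\emptyset$ and $\delta\le\bar\delta\le2$, then $\Delta(\lambda,\delta)\le\Delta(\lambda,\bar\delta)+c(\bar\delta-\delta)/\delta^2$.

*Proof.* i) The vector $r(x)$ is the least-norm $u$ with $u\ge g(x)$. Hence $(x_{\lambda,\delta},r(x_{\lambda,\delta}))$ minimizes $f(x)+\frac\lambda2\|u\|^2+\frac\delta2\|x\|^2$ over the convex set $\{(x,u):x\ge0,\ u\ge g(x)\}$. Strong convexity, applied at the point $(x,r(x))$, gives (2).

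ii) With $b=\|\nabla f(0)\|$, convexity gives

$$
f(x)\ge f(0)-b\|x\|\ge f(0)-b^2/\delta-\tfrac\delta4\|x\|^2 .\tag{4}
$$

Therefore $v(\lambda,\delta)\ge f(0)-b^2/\delta+\frac12W_{\lambda,\delta}(x_{\lambda,\delta})$. The first claim follows from $v(\lambda,\delta)\le f(0)+\lambda P(0)$. The other two follow from $v(\lambda,\delta)\le v(\infty,\delta)\le f(\bar x)+\|\bar x\|^2$ for a fixed $\bar x\in\mathcal C$.

iii) The minimizer $x_{\lambda,\delta}$ is unique and locally bounded in $(\lambda,\delta)$, so it is continuous. As an infimum of affine functions, $v$ is concave, and $(p,\frac12\|x_{\lambda,\delta}\|^2)$ is a supergradient. A continuous supergradient is the gradient. Concavity also shows that $p(\cdot,\delta)$ is nonincreasing.

Let $L=\lim_{\lambda\to\infty}v(\lambda,\delta)\le v(\infty,\delta)$. If $L<\infty$, the lower bound on $v$ in ii) shows that $W_{\lambda,\delta}(x_{\lambda,\delta})$ is bounded in $\lambda$. Then $x_{\lambda,\delta}$ has a cluster point in $\mathcal C$, at which $f+\frac\delta2\|\cdot\|^2\le L$. Thus $L=v(\infty,\delta)$ in all cases, which gives (3).

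iv) We have $v(\infty,\delta)\le v(\infty,\bar\delta)$ and $v(\lambda,\bar\delta)\le v(\lambda,\delta)+\frac{\bar\delta-\delta}2\|x_{\lambda,\delta}\|^2$. By ii), $\|x_{\lambda,\delta}\|^2\le c/\delta^2$. ∎

The next lemma is the classical description of the Tikhonov path.

**Lemma 3.** Let $\mathcal C\ne\emptyset$ and $\delta\downarrow0$. Then $v(\infty,\delta)\to f^*$, and $\delta\|x_{\infty,\delta}\|^2\to0$ if $f^*$ is finite. If (1) is solvable, then $x_{\infty,\delta}\to x^*$. Otherwise, $\|x_{\infty,\delta}\|\to\infty$.

*Proof.* For every $\bar x\in\mathcal C$,

$$
f^*+\tfrac\delta2\|x_{\infty,\delta}\|^2\le v(\infty,\delta)\le f(\bar x)+\tfrac\delta2\|\bar x\|^2 .
$$

This gives the first two claims, and also $f(x_{\infty,\delta})\to f^*$. Hence every cluster point of $x_{\infty,\delta}$ is a minimizer, so $\|x_{\infty,\delta}\|\to\infty$ if there is none. In the solvable case, taking $\bar x=x^*$ gives $\|x_{\infty,\delta}\|\le\|x^*\|$, so $x^*$ is the only cluster point. ∎

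### B. Gradient-based tracking ODE

Our basic block is the vector field

$$
\Phi(x;\lambda,\delta)=\tfrac1\delta\big[-\nabla f(x)-\lambda\nabla g(x)^\top r(x)\big]_+-x .
$$

**Lemma 4.** Let $\delta:[1,\infty)\to(0,2]$ be locally Lipschitz, with $\delta(s)\ge1/s$ and $|\delta'(s)|\le cs\,\delta(s)$ almost everywhere. For every $x^0\ge0$, the ODE

$$
x'=s^4\,\Phi(x;s,\delta(s)),\qquad x(1)=x^0,
$$

has a unique solution on $[1,\infty)$. This solution is nonnegative and satisfies

$$
G(s)\triangleq F_{s,\delta(s)}(x(s))-v(s,\delta(s))\le c/s^2,\qquad W_{s,\delta(s)}(x(s))\le cs .\tag{5}
$$

*Proof.* Extend $\Phi$ to $\mathbb R^n$ by replacing $x$ with $[x]_+$ inside the bracket. The extension is locally Lipschitz, so there is a unique maximal solution. It is nonnegative because $x_i'\ge-s^4x_i$.

Write $F=F_{s,\delta}$ and $x^\circ=x_{s,\delta}$. The point $x+\Phi=[x-\nabla F(x)/\delta]_+$ minimizes

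$$
\nabla F(x)^\top(u-x)+\tfrac\delta2\|u-x\|^2
$$

over $u\ge0$. By strong convexity, this expression is at most $-G$ at $u=x^\circ$. Hence $\nabla F(x)^\top\Phi\le-G$. By Lemma 2 iii), for almost every $s$,

$$
G'\le-s^4G+\tfrac12\big(\|r(x)\|^2-\|r(x^\circ)\|^2\big)+\tfrac{\delta'}2\big(\|x\|^2-\|x^\circ\|^2\big).
$$

Use $\big|\|u\|^2-\|u^\circ\|^2\big|\le2\|u-u^\circ\|^2+\|u^\circ\|^2$ together with (2). The last two terms are then at most

$$
\max\{1/s,\ |\delta'|/\delta\}\,\big(2G+W_{s,\delta}(x^\circ)\big).
$$

Lemma 2 ii) gives $W_{s,\delta}(x^\circ)\le cs$, so

$$
G'\le-(s^4-cs)G+cs^2 .
$$

Thus $G$ is bounded on bounded intervals. By (2), so is $x$, and the solution is global. For large $s$, the function $H=s^2G$ satisfies $H'\le-s^4(H/2-c)$, so $H$ is bounded. Finally, (2) gives $W_{s,\delta}(x)\le2W_{s,\delta}(x^\circ)+2G\le cs$. ∎

## IV. Convex nonlinear programming to two-pass ODE

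Let $\omega(s)=\operatorname{dist}(s,2\mathbb Z)$ be the triangular wave. It maps each interval $[j,j+1]$, $j\in\mathbb Z$, onto $[0,1]$ with slope $\pm1$. The proposed ODE consists of a clock $\theta$, a *probe* $w\in\mathbb R^n$, a scalar *memory* $q$, and a solution variable $x\in\mathbb R^n$:

$$
\begin{aligned}
\dot\theta&=-k(1+\theta^2),\\
\dot w&=\gamma(\theta)\,\theta^{-4}\,\Phi\big(w;\,1/\theta,\,\max\{\theta,\omega(1/\theta)\}\big),\\
\dot q&=\sigma\,\gamma(\theta)\,[\omega(1/\theta)-\theta]_+\,P(w)\,q,\\
\dot x&=\gamma(\theta)\,\theta^{-4}\,\Phi\big(x;\,1/\theta,\,\rho\big).
\end{aligned}\tag{6}
$$

It is run twice, with the following settings:

| Pass | Interval | $\sigma$ | $\rho$ | Initial $q$ |
|---|---|---|---|---|
| 1 | $[0,T_p/2)$ | $-1$ | $\theta$ | $1$ |
| 2 | $[T_p/2,T_p)$ | $+1$ | $(\lvert1-q\rvert+\theta)^{1/8}$ | limit of $q$ in pass 1 |

Both passes start from $\theta=1$ and $w=x=x^0$, where $x^0\ge0$ is arbitrary. The right-hand side is locally Lipschitz for $\theta>0$. Values at the end of a pass are understood as left limits.

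By Lemma 1, in fast time the last three equations of (6) read

$$
w'=s^4\Phi\big(w;s,\max\{1/s,\omega(s)\}\big),\qquad q'=\sigma I(s)\,q,\qquad x'=s^4\Phi(x;s,\rho),
$$

where

$$
I(s)=[\omega(s)-1/s]_+\,P(w(s)).
$$

The function $\max\{1/s,\omega(s)\}$ is $1$-Lipschitz, so Lemma 4 applies to the probe. The probe has the same trajectory in both passes, and (5) gives $0\le I(s)\le c$. Define

$$
E(s)=\int_s^\infty I(u)\,du .
$$

### A. First pass: measuring the penalty error

The next lemma is the key step. The single number $E(s)$ controls the penalty error at all regularization levels at once.

**Lemma 5.** $E(1)<\infty$ if and only if $\mathcal C\ne\emptyset$. In that case, for all $s\ge1$,

$$
\int_0^1[\delta-1/s]_+\,\Delta(s,\delta)\,d\delta\le2E(s)+c/s .\tag{7}
$$

*Proof.* Let $I^\circ(s)=[\omega(s)-1/s]_+\,p(s,\omega(s))$, understood as zero if $\omega(s)\le1/s$. When $\omega(s)>1/s$, the probe uses $\delta=\omega(s)$, so (2) and (5) give

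$$
\|r(w(s))-r(x_{s,\omega(s)})\|^2\le cs^{-3}.
$$

Since $\frac12\|u_1\|^2\le\|u_2\|^2+\|u_1-u_2\|^2$, it follows that

$$
I\le2I^\circ+cs^{-3},\qquad I^\circ\le2I+cs^{-3}.\tag{8}
$$

Let $j\ge J\ge1$ be integers. Substitute $\delta=\omega(s)$ on $[j,j+1]$ and use the monotonicity of $p(\cdot,\delta)$:

$$
\int_0^1[\delta-1/J]_+\,p(j+1,\delta)\,d\delta\le\int_j^{j+1}I^\circ\,ds\le\int_0^1\delta\,p(j,\delta)\,d\delta .
$$

By (3) and monotonicity,

$$
\sum_{j\ge J}p(j+1,\delta)\ge\Delta(J+1,\delta),\qquad\sum_{j\ge2}p(j,\delta)\le\Delta(1,\delta).
$$

All terms are nonnegative, so summing over $j$ gives

$$
\int_0^1[\delta-1/J]_+\,\Delta(J+1,\delta)\,d\delta\le\int_J^\infty I^\circ\,ds,\qquad
\int_2^\infty I^\circ\,ds\le\int_0^1\delta\,\Delta(1,\delta)\,d\delta .\tag{9}
$$

If $\mathcal C=\emptyset$, then $\Delta\equiv\infty$. The first inequality in (9) with $J=2$, together with (8), gives $E(1)=\infty$. If $\mathcal C\ne\emptyset$, then $\delta\Delta(1,\delta)\le c$ by Lemma 2 ii). The second inequality in (9), together with (8), gives $E(1)<\infty$.

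To prove (7), take $J=\lceil s\rceil$, so that $s\le J$ and $J+1\le s+2$. By (3) and Lemma 2 ii),

$$
\Delta(s,\delta)\le\Delta(J+1,\delta)+2p(s,\delta)\le\Delta(J+1,\delta)+\frac{c}{s\delta}.
$$

Multiply by $[\delta-1/s]_+$, which is at most $\delta$ and at most $[\delta-1/J]_+$. Integrating and applying (9) and (8) gives (7). ∎

**Lemma 6.** ODE (6) has a unique solution in both passes, with $w,x\ge0$ and $0\le q\le1$, and (5) holds for $x$ with $\delta=\rho$. Throughout pass 2,

$$
q(s)=e^{-E(s)}\quad\text{if }\mathcal C\neq\emptyset,\qquad q(s)=0\quad\text{if }\mathcal C=\emptyset .
$$

*Proof.* In pass 1, $q(s)=\exp(-\int_1^sI)$, which tends to $e^{-E(1)}$. In pass 2, $q(s)=e^{-E(1)}\exp(\int_1^sI)$. Lemma 5 gives the stated formulas.

It remains to check the hypotheses of Lemma 4 for $\rho$. They are clear in pass 1, where $\rho=1/s$. In pass 2, $\rho^8=|1-q|+1/s$, so $1/s\le\rho\le2$. Since $|q'|=Iq\le c$,

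$$
8|\rho'|/\rho\le s\,(|q'|+s^{-2})\le cs
$$

almost everywhere. ∎

### B. Second pass: recovering the solution

**Lemma 7.** Let $\mathcal C\ne\emptyset$. In pass 2, as $s\to\infty$,

$$
\rho(s)\to0,\qquad\|x(s)-x_{\infty,\rho(s)}\|\to0,\qquad f(x(s))\to f^* .
$$

*Proof.* By Lemma 6, $\rho^8=1-e^{-E(s)}+1/s\to0$. Take $s$ so large that $E(s)\le1$ and $\rho\le1/2$. Then $E\le2(1-e^{-E})$, so the right-hand side of (7) is at most $c\rho^8$.

On the interval $[\rho,\rho+\rho^4]\subset[0,1]$ we have $\delta-1/s\ge\rho-\rho^8\ge\rho/2$. Restricting the integral in (7) to this interval shows that it contains a point $\bar\delta$ with $\Delta(s,\bar\delta)\le c\rho^3$. By Lemma 2 iv),

$$
\Delta(s,\rho)\le c\rho^3+c\rho^4/\rho^2\le c\rho^2 .
$$

Apply (2) at $x(s)$ and at $x_{\infty,\rho}$. Since $r(x_{\infty,\rho})=0$ and $F_{s,\rho}(x_{\infty,\rho})=v(\infty,\rho)$, we obtain

$$
sP(x(s))+\tfrac\rho2\|x(s)-x_{\infty,\rho}\|^2\le2\big(G(s)+\Delta(s,\rho)\big).\tag{10}
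$$

Because $G\le cs^{-2}\le c\rho^{16}$, the right-hand side is at most $c\rho^2$. Hence $\|x(s)-x_{\infty,\rho}\|^2\le c\rho\to0$.

By Lemma 3,

$$
F_{s,\rho}(x(s))=v(\infty,\rho)-\Delta(s,\rho)+G(s)\to f^* .
$$

If $f^*=-\infty$, the last claim follows from $f\le F_{s,\rho}$. If $f^*$ is finite, then (10) and Lemma 3 give

$$
W_{s,\rho}(x(s))\le sP(x(s))+\rho\|x(s)-x_{\infty,\rho}\|^2+\rho\|x_{\infty,\rho}\|^2\to0,
$$

and the claim follows from $f=F_{s,\rho}-W_{s,\rho}$. ∎

An error in the stored scalar costs some optimality, but the output remains exactly feasible.

**Lemma 8.** Let $\mathcal C\ne\emptyset$. Suppose $q$ is multiplied by $1+\eta$ between the passes, where $0<|\eta|<1$. Then in pass 2, $x(s)$ converges to $x_{\infty,\bar\rho}\in\mathcal C$, where $\bar\rho=|\eta|^{1/8}$. In particular, if (1) is solvable, the objective error is at most $\frac12|\eta|^{1/8}\|x^*\|^2$.

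*Proof.* Now $q=(1+\eta)e^{-E(s)}\le2$ and $\rho(s)\to\bar\rho$. The proof of Lemma 6 still gives (5), and (10) still holds. For fixed $\bar\delta\in(\bar\rho,2]$, Lemma 2 iii) and iv) give

$$
\limsup_{s\to\infty}\Delta(s,\rho(s))\le c(\bar\delta-\bar\rho)/\bar\rho^2 .
$$

Letting $\bar\delta\downarrow\bar\rho$ shows that $\Delta(s,\rho(s))\to0$. The map $\delta\mapsto x_{\infty,\delta}$ is continuous, since the minimizer is unique and locally bounded. Hence (10) gives $x(s)\to x_{\infty,\bar\rho}$. The error bound follows by comparing $x_{\infty,\bar\rho}$ with $x^*$ in the definition of $v(\infty,\bar\rho)$. ∎

### C. Multipliers, infeasibility certificates, and the main theorem

Let $r^*$ be the least-norm point of the closed convex set

$$
\mathcal V=\operatorname{cl}\{u:u\ge g(x)\text{ for some }x\ge0\}.
$$

Then $r^*\ge0$ and $\frac12\|r^*\|^2=\inf_{x\ge0}P(x)$. The projection inequality at $u=g(x)$ gives

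$$
r^{*\top}g(x)\ge\|r^*\|^2\quad\text{for all }x\ge0 .\tag{11}
$$

Thus a nonzero $r^*$ certifies infeasibility. An infeasible NLP with $r^*=0$ is called *weakly infeasible*. In that case no $y\ge0$ satisfies $\inf_{x\ge0}y^\top g(x)>0$.

**Lemma 9.** i) In pass 1, $z(s)=(x(s),\,s\,r(x(s)))$ converges to the least-norm KKT pair if a KKT pair exists. Otherwise, $\|z(s)\|\to\infty$.

ii) In pass 2, $r(x(s))\to r^*$.

*Proof.* i) Let $z^\circ=(x_{s,1/s},\,s\,r(x_{s,1/s}))$. By (2) and (5), $\|z-z^\circ\|^2\le2sG\to0$. The optimality conditions for $x_{s,1/s}$ and the identity $-g+[g]_+=[-g]_+$ give

$$
z^\circ\ge0,\qquad\phi(z^\circ)+z^\circ/s\ge0,\qquad z^{\circ\top}\big(\phi(z^\circ)+z^\circ/s\big)=0 .
$$

Every cluster point of $z^\circ$ is therefore a KKT pair, and $\|z^\circ\|\to\infty$ if there is none. For any KKT pair $\bar z$, these conditions and monotonicity give

$$
0\ge(z^\circ-\bar z)^\top\big(\phi(z^\circ)+z^\circ/s-\phi(\bar z)\big)\ge(z^\circ-\bar z)^\top z^\circ/s .
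$$

Hence $\|z^\circ\|^2+\|z^\circ-\bar z\|^2\le\|\bar z\|^2$. So $z^\circ$ is bounded, and every cluster point is the unique KKT pair of least norm.

ii) If $\mathcal C\ne\emptyset$, then $r^*=0$ and the claim follows from (10). If $\mathcal C=\emptyset$, then $1\le\rho\le2$. For any fixed $\bar x\ge0$, (4) and (5) give

$$
sP(x(s))\le F_{s,\rho}(x(s))+c\le sP(\bar x)+f(\bar x)+\|\bar x\|^2+c .
$$

Hence $\|r(x(s))\|\to\|r^*\|$. Since $r(x(s))\in\mathcal V$ and $r^*$ is the unique least-norm point of $\mathcal V$, the claim follows. ∎

Define the outputs

$$
\tau=\frac{q}{1+\|x\|^2},\qquad\xi=\tau x,\qquad\nu=\frac{q}{1+e^{-f(x)}} .\tag{12}
$$

All their components lie in $[0,1]$. The preceding lemmas now yield the main result.

**Theorem 1.** Let NLP (1) satisfy Assumption 1. Choose any $T_p>0$ and any $x^0\ge0$, and set $k=\frac{\pi}{2T_p}$. Then the two-pass ODE (6) has a unique solution, and this solution is nonnegative. The signals $q,\nu,\tau,\xi$ converge as $t\uparrow T_p$, and their limits solve (1) as follows.

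| Status of (1) | $q$ | $\nu$ | $\tau$ | Result |
|---|---|---|---|---|
| infeasible | $0$ | $0$ | $0$ | $f^*=+\infty$ |
| unbounded | $1$ | $0$ | $0$ | $f^*=-\infty$ |
| unattained | $1$ | in $(0,1)$ | $0$ | $f^*=\ln\frac{\nu}{1-\nu}$ |
| solvable | $1$ | in $(0,1)$ | $>0$ | $f^*=\ln\frac{\nu}{1-\nu}$ and $x^*=\xi/\tau$ |

Furthermore:

i) If (1) is feasible, then $\operatorname{dist}(x(t),\mathcal C)\to0$ and $f(x(t))\to f^*$ as $t\uparrow T_p$. If (1) is solvable, then $x(t)\to x^*$.

ii) If (1) is infeasible, then $[g(x(t))]_+\to r^*$ as $t\uparrow T_p$. This limit is zero if (1) is weakly infeasible, and is the certificate (11) otherwise.

iii) If a KKT pair exists, then $(x,[g(x)]_+/\theta)$ converges to the least-norm KKT pair as $t\uparrow T_p/2$.

*Proof.* By Lemma 1, the two passes end at $T_p/2$ and $T_p$. Existence, uniqueness, and nonnegativity follow from Lemma 6.

If $\mathcal C=\emptyset$, then $q\equiv0$ in pass 2, so all outputs vanish. If $\mathcal C\ne\emptyset$, then $q=e^{-E(s)}\to1$. Lemma 7 gives $\operatorname{dist}(x,\mathcal C)\to0$ and $f(x)\to f^*$, which determines the limit of $\nu$. By Lemmas 3 and 7, $x\to x^*$ in the solvable case, and $\|x\|\to\infty$ otherwise. In the latter case, $\tau\to0$ and $\xi\to0$. This proves the table and i). Statements ii) and iii) are Lemma 9. ∎

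**Remark 1.** The restart between the passes can be avoided. Use two copies of $(\theta,w,x)$, keep the second copy frozen until the first clock reaches zero, and form (12) from the second copy. By (5), $\|w\|,\|x\|\le c/\theta$, so the scaled variables $\theta^2w$ and $\theta^2x$ vanish at the end of each pass. Take these scaled variables, the two clocks, $q$, and the outputs (12) as the state, and freeze the state when the second clock reaches zero. The resulting trajectory is nonnegative, bounded, continuous on $[0,\infty)$, and constant for $t\ge T_p$.

## V. One pass is not enough

This section shows that the second pass is necessary. Give the class of NLPs with $C^\infty$ data the topology of locally uniform convergence of $f$, $g$, and all their derivatives.

**Definition 2.** A *one-pass solver* on a class of NLPs consists of:

- continuous maps $Z_1,Z_2,\dots$ from the class to $\mathbb R^d$ that converge pointwise to a terminal state $Z$;
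- finitely many continuous readouts $R_i:D_i\to\mathbb R^n$, where the sets $D_i\subset\mathbb R^d$ are arbitrary.

It *solves* an instance if, for some $i$, $Z\in D_i$ and $R_i(Z)$ is a minimizer.

The definition allows derivatives of any order, exact zero tests on the terminal state, and division. It covers every convergent flow that depends continuously on the data over finite horizons, and hence every time rescaling of such a flow.

It also covers the ODE of [1] with a fixed positive initial point, provided that ODE converges. Its residual moves along a ray toward zero. Let $Z_j$ be the state at which the residual has shrunk by the factor $1/j$. This state is the unique positive solution of the central path equations [2, Thm. 2]. Their Jacobian is nonsingular by monotonicity and positivity, so $Z_j$ is continuous in the data by the implicit function theorem.

We use Baire's theorem [19, Thm. 24.14]: a pointwise limit of continuous maps from a complete metric space to $\mathbb R^d$ is continuous at every point of a dense $G_\delta$ set.

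**Theorem 2.** No one-pass solver solves all NLPs

$$
\min\{-x_2:\ g(x)\le0,\ x\in\mathbb R^2_+\}
$$

in which $g$ is a scalar convex $C^\infty$ function and the feasible set is a nonempty subset of $[0,1]^2$.

*Proof.* First, we construct a family of instances. Let $\chi:\mathbb R\to\mathbb R_+$ be a convex $C^\infty$ function that vanishes exactly on $(-\infty,0]$. Enumerate the affine functions on $\mathbb R^2$ with rational coefficients as $\ell_1,\ell_2,\dots$. Choose $\varepsilon_j>0$ so that $\varepsilon_j\,\chi\circ\ell_j$ and its derivatives up to order $j$ are bounded by $2^{-j}$ on the ball of radius $j$. For $a\in[0,1]^{\mathbb N}$, let

$$
g_a(x)=\chi(x_1-1)+\chi(x_2-1)+\sum_{j}a_j\varepsilon_j\,\chi(\ell_j(x)).
$$

Then $g_a$ is convex and $C^\infty$, and it depends continuously on $a$ in the product topology. Its feasible set is

$$
\mathcal C_a=\{x\in[0,1]^2:\ell_j(x)\le0\text{ whenever }a_j>0\}.
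$$

For a nonempty compact convex set $K\subset[0,1]^2$, define

$$
N(K)=\{j:\max\nolimits_K\ell_j<0\},\qquad\mathcal A(K)=\{a:a_j=0\text{ for all }j\notin N(K)\}.
$$

The set $\mathcal A(K)$ is compact and metrizable, and $K\subset\mathcal C_a$ for all $a\in\mathcal A(K)$. The points with $a_j>0$ for all $j\in N(K)$ form a dense $G_\delta$ subset of $\mathcal A(K)$. At these points, strict separation gives $\mathcal C_a=K$.

Suppose that a one-pass solver solves all the instances in the theorem, and write $Z(a)$ for its terminal state. By Baire's theorem, every nonempty relatively open subset of $\mathcal A(K)$ contains a point $a$ at which $\mathcal C_a=K$ and $Z|_{\mathcal A(K)}$ is continuous.

Second, we eliminate the readouts one at a time. For $l=0,1,\dots$, we construct:

- a compact convex set $K_l\subset[0,1]^2$ on which $x_2$ is maximized exactly on $S_l\times\{h_l\}$, where $S_l$ is a closed interval of positive length and $h_l<1$;
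- a nonempty relatively open set $U_l\subset\mathcal A(K_l)$;
- a set $B_l$ of $l$ readout indices such that, whenever $i\in B_l$, $a\in U_l$, and $Z(a)\in D_i$, the first coordinate of $R_i(Z(a))$ lies outside $S_l$.

Start with $K_0=[0,1]\times\{0\}$, $U_0=\mathcal A(K_0)$, and $B_0=\emptyset$. Given level $l$, choose $a\in U_l$ at which $\mathcal C_a=K_l$ and $Z|_{\mathcal A(K_l)}$ is continuous. Some readout $R_i$ returns a point of $S_l\times\{h_l\}$ on this instance, so $i\notin B_l$.

Choose a closed interval $S_{l+1}\subset S_l$ of positive length that misses the first coordinate of $R_i(Z(a))$. By continuity, $a$ has a relatively open neighborhood $U\subset U_l$ on which this coordinate, whenever defined, stays outside $S_{l+1}$.

For large $M$, the truncation $\tilde a=(a_1,\dots,a_M,0,0,\dots)$ lies in $U$. Set

$$
K_{l+1}=\operatorname{conv}\big(K_l\cup(S_{l+1}\times\{h_{l+1}\})\big).
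$$

Here $h_{l+1}\in(h_l,1)$ is chosen so close to $h_l$ that each of the finitely many $j\in N(K_l)$ with $j\le M$ also belongs to $N(K_{l+1})$. Then $\tilde a\in\mathcal A(K_{l+1})\subset\mathcal A(K_l)$. The choices $U_{l+1}=U\cap\mathcal A(K_{l+1})$ and $B_{l+1}=B_l\cup\{i\}$ complete the step.

The construction never stops, which contradicts the finiteness of the set of readouts. ∎

## VI. Examples

The following examples are evaluated analytically. None has a KKT pair, so the ODE of [1] cannot end with $\tau>0$ on any of them.

### A. One example of each status

Here $n=m=1$, and the last column follows from Thm. 1.

| $f(x)$ | $g(x)$ | Status | $(q,\nu,\tau)$ at $T_p$ |
|---|---|---|---|
| $0$ | $e^{-x}$ | weakly infeasible | $(0,0,0)$ |
| $-x$ | $-1$ | unbounded | $(1,0,0)$ |
| $e^{-x}$ | $-1$ | unattained, $f^*=0$ | $(1,\frac12,0)$ |
| $x$ | $(x-1)^2$ | solvable, $x^*=1$ | $(1,\frac{e}{1+e},\frac12)$ |

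In the last example, a multiplier would have to satisfy $1+2y(x-1)=0$ at $x=1$, which is impossible.

### B. A positive duality gap

Consider the following variant of [20, Exercise 5.21]:

$$
\min\Big\{e^{-x_2}:\ \frac{x_2^2}{1+x_1}\le0,\ x\ge0\Big\}.
$$

Here $f^*=1$ and $x^*=(0,0)$, while the Lagrangian dual value is $0$. Evaluating $F_{s,1/s}$ at $(\sqrt s/3,1/3)$ gives

$$
v(s,1/s)\le e^{-1/3}+\tfrac16<0.9\quad\text{for all }s\ge1 .
$$

By (5), the first pass therefore has $\limsup f(x(t))<0.9$, strictly below the optimal value. By Thm. 1, the second pass returns $x^*=(0,0)$ and $f^*=1$ exactly.

## VII. Conclusion: limitations and future work

This article extends the execution-time certificate of [1] from convex NLPs with well-behaved KKT systems to all smooth convex NLPs. Two passes of one gradient-based ODE determine the status, the optimal value, and the least-norm minimizer at the prescribed time. One pass cannot do so.

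**Discussion (1):** Each pass has $2n+2$ states, independently of $m$. It requires only $g$, $\nabla f$, and one transposed Jacobian–vector product at each of the two points $w$ and $x$.

**Discussion (2):** Theorem 2 concerns solvers that depend continuously on the data before their terminal time. It does not apply to dynamics that are already discontinuous in the data, such as those using ideal sliding modes or exact projections onto $\mathcal C$. It also does not exclude one-pass solvers for smaller problem classes.

**Limitations.** The results hold in the ideal continuous-time model. As in [1], the gain is unbounded near a settling instant. Here it grows polynomially in $1/\theta$, and the sweep frequency is unbounded as well. The clock and the memory must be initialized as specified, and we do not claim Lyapunov stability of the full state. Feasibility is reported by the binary value $q(T_p)$, but separating the three feasible cases requires exact zero tests. Lemma 8 covers errors in the stored scalar only. No simulation or hardware experiment is reported.

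**Future work.** A natural next step is to quantify the accuracy of (6) when its gains saturate and its function evaluations are noisy, for problem classes with known error bounds.
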